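# Exponential Convergence of Stochastic Decomposition to Sharp, Differentiable Minima of Two-stage Stochastic Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies stochastic decomposition (SD) for two-stage programs with a convex quadratic first stage and linear (SQLP) or quadratic (SQQP) recourse. Liu and Sen stated an $O(1/k)$ bound on the expected distance to a sharp solution near which the recourse function is differentiable. We prove that this distance decays exponentially in the sample size $k$. If the optimal expected recourse cost is positive, SD reaches the solution exactly, at a time with an exponential tail. Beyond the standing assumptions of SD, we need only sharpness and differentiability of the expected cost at the solution. The results hold for every initial step size when steps are indexed by the number of incumbent updates. When steps are indexed by the iteration count, they hold for initial step sizes above an explicit threshold, and some threshold is needed even for convergence. For the step size $\tau/(k+1)$ with $\tau$ above that threshold, we also show that sharpness alone gives the rate $O(1/k)$, whose exponent cannot be improved.

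## 1 Introduction

In a two-stage stochastic program, a decision is fixed before a random outcome is seen, and a recourse decision then repairs its consequences. For example, a manufacturer orders components before demand is known and later pays for shortages. The expected recourse cost can rarely be evaluated, so algorithms work with samples, and one asks how their error depends on the sample size.

### 1.1 Stochastic methods

Sample average approximation (SAA) minimizes an empirical average of the cost. Stochastic approximation (SA) takes one subgradient step per sample. The SD method of Higle and Sen [6, 7] lies between the two. It solves one second-stage problem per sample, stores the dual information, and reuses it to build cuts for the whole sample average. Sen and Liu [15] developed the method further, and Liu and Sen [12] extended it to SQLP and SQQP. Complexity bounds for other sampled cutting-plane methods appear in [1, 11].

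### 1.2 Convergence properties and our contributions

At a sharp minimum of a convex problem, SAA is exact except with exponentially small probability [16]. For smooth, strongly convex problems, SA has expected error $O(k^{-1/2})$ [13]. Under sharpness, SA has error $O(1/k)$ with steps of order $1/k$ [9], and it converges linearly with staged, geometrically decreasing steps [2, 9]. Finite termination at sharp minima is classical for the proximal point method [5]. Related identification results hold for dual averaging and lazy mirror descent [4, 10, 20].

For SD, the fastest rate known to us is the $O(1/k)$ bound of Liu and Sen [12, Theorem 12], on which the later reliability analysis [3] builds. That theorem assumes sharpness, differentiability of almost every recourse function near the solution, linear independence of the active constraints, and strict complementarity. It also requires $\tau\theta_{\min}(Q)>1$, where $\tau$ is the initial step size and $\theta_{\min}(Q)$ is the smallest eigenvalue of the first-stage Hessian.

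The analysis in [12] discards rejected candidates. Once these are counted, the step size $\tau/(k+1)$ has three readings, called (S1)–(S3) in section 3. Rule (S1) is printed in the algorithms of [12], (S2) counts incumbent updates, and (S3) counts all iterations. Our contributions are as follows.

1. Theorem 8 replaces $O(1/k)$ by $O(e^{-\beta k})$. Of the conditions just listed, it keeps only sharpness and differentiability at one point. It covers (S2) for every $\tau>0$, and (S1) and (S3) for $\tau$ above an explicit $\tau_0$.
2. Some threshold is necessary. For every $\tau$, there is an instance satisfying all assumptions of [12] on which (S1) and (S3) stay away from the solution (Proposition 13).
3. Theorem 10 obtains the $O(1/k)$ rate from sharpness alone, for (S3) with $\tau\ge\tau_0$ and, counting incumbent updates, for (S2).
4. Liu and Sen ask whether SD can match SA without assumptions at the solution. For (S3), it matches the order $k^{-1/2}$ under the smoothness and curvature conditions of Theorem 11. Without smoothness it may fail to converge for every $\tau$.

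**Table 1:** Convergence results in terms of the sample size $k$

| Method | Main conditions | Convergence type | Rate |
|---|---|---|---|
| SAA [16] | sharp | probability of an inexact solution | $O(e^{-\beta k})$ |
| SA, steps of order $1/k$ [9] | sharp | expected distance | $O(1/k)$ |
| SD, as stated in [12] | sharp, and the other conditions above | expected distance | $O(1/k)$ |
| SD, Theorem 8 | sharp, differentiable at $x^*$; (S2) or $\tau\ge\tau_0$ | expected distance | $O(e^{-\beta k})$ |
| SD, Theorem 10 | sharp; (S3), $\tau\ge\tau_0$ | expected distance | $O(1/k)$ |
| SD, Theorem 11 | smoothness (B6); (S3), $\tau\theta_{\min}(Q)>1/2$ | expected distance | $O(k^{-1/2})$ |

Sections 2 and 3 describe the problems and the algorithm. Section 4 proves the rates, section 5 shows their limits, and section 6 concludes.

## 2 Problem Setup

Norms are Euclidean, $[a]_+=\max\{a,0\}$, and $B(x,t)$ is a closed ball. The set $X_t$ consists of the points within distance $t$ of $X$.

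### 2.1 Two-stage stochastic quadratic programming

We consider

$$\min_{x\in X}\ f(x)\triangleq q(x)+\mathbf E[h(x,\omega)],\qquad q(x)=\tfrac12x^\top Qx+c^\top x,\tag{1}$$

where $\omega=(\xi,C)$ is random with values in $\Omega$, and

$$h(x,\omega)=\min\{\tfrac12y^\top Py+d^\top y:\ Dy=\xi-Cx,\ y\ge0\}.\tag{2}$$

The following assumptions hold throughout.

- **(A1′)** $Q$ is positive semidefinite. Either $P=0$ (SQLP) or $P$ is positive definite (SQQP).
- **(A2)** $X\subset\mathbb R^n$ is a nonempty polytope, and $\Omega$ is bounded.
- **(A3)** $h$ is finite on $X\times\Omega$.
- **(A4)** $h\ge0$ on $X\times\Omega$.

These are the standing assumptions of [12], except that $Q$ may be singular. In particular, stochastic linear programs are included.

### 2.2 Approximating the second-stage problem

The dual of (2) maximizes a function $g(\pi;x,\omega)$ that is affine in $x$. SD works with a finite family $\mathcal V$ of *pieces* of the dual feasible set.

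- In SQLP, $g=\pi^\top(\xi-Cx)$. The pieces are the extreme points of $\{\pi:D^\top\pi\le d\}$, which are taken to exist, as in [12].
- In SQQP, $\pi=(t,s)$ with $s\ge0$, and
$$g=-\tfrac12(D^\top t+s-d)^\top P^{-1}(D^\top t+s-d)+t^\top(\xi-Cx).$$
The pieces are the faces on which prescribed components of $s$ vanish.

We adopt the convention that the dual maximizers used by SD have norm at most a constant $R$. This is automatic in SQLP. In SQQP it holds for least-norm maximizers. Indeed, a concave quadratic that is bounded above on a polyhedron attains its maximum. For each of the finitely many complementarity patterns, the optimality conditions form a linear system with a fixed matrix and a bounded right-hand side, so Hoffman's bound applies. We take $R$ large enough to cover these maximizers on every piece.

For nonempty $V\subseteq\mathcal V$ and $x\in\mathbb R^n$, define

$$h_V(x,\omega)=\max\{g(\pi;x,\omega):\ \pi\text{ lies in a piece of }V,\ \|\pi\|\le R\}.\tag{3}$$

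Then $h_{\mathcal V}=h$ on $X\times\Omega$. Outside $X$, where (2) may be infeasible, we let $h$ mean $h_{\mathcal V}$. Put

$$\bar h_V=\mathbf E\,h_V(\cdot,\omega),\qquad \bar h=\bar h_{\mathcal V},\qquad \bar h_{k,V}=\frac1k\sum_{i=1}^kh_V(\cdot,\omega^i),$$

where the $\omega^i$ are independent copies of $\omega$.

Let $H>0$ and $L>0$ bound $|g|$ and $\|\nabla_xg\|$ for $x\in X$, $\omega\in\Omega$ and all $\pi$ allowed in (3). Set $M=L+\max_X\|\nabla q\|$. We will not need the second-stage data again, and we reuse their letters. In particular, $C$ and $\beta$ denote positive deterministic constants that may depend on the instance and the algorithm's parameters and may change between occurrences.

## 3 Stochastic Decomposition (SD) Algorithm

### 3.1 The SD algorithm for SQLP and SQQP

In this notation, Algorithms 1 and 2 of [12] take a common form.

**Algorithm (SD).** Choose $\tau>0$, $r\in(0,1)$ and $\hat x^0\in X$. Set $\alpha_0=\tau$ and $V_0=\emptyset$. Start with the single cut $0$, so that $f_0=q$. For $k=1,2,\dots$:

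1. Compute the candidate $x^k=\operatorname{argmin}_{x\in X}\{f_{k-1}(x)+\|x-\hat x^{k-1}\|^2/(2\alpha_{k-1})\}$ and the multipliers of the cuts.
2. Draw $\omega^k$ and solve the dual problem at $(x^k,\omega^k)$. Form $V_k$ by adding to $V_{k-1}$ the smallest piece containing the solution.
3. Discard the cuts with zero multiplier, and multiply the others by $(k-1)/k$.
4. At each *cut point* $z\in\{x^k,\hat x^{k-1}\}$, add the cut $\frac1k\sum_{i\le k}g(\pi_i;\cdot,\omega^i)$, where $\pi_i$ attains $h_{V_k}(z,\omega^i)$. Let $f_k$ be $q$ plus the maximum of the cuts.
5. If $f_k(x^k)-f_k(\hat x^{k-1})\le r[f_{k-1}(x^k)-f_{k-1}(\hat x^{k-1})]$, *accept* and set $\hat x^k=x^k$. Otherwise *reject* and set $\hat x^k=\hat x^{k-1}$.
6. Set $\alpha_k=\tau/(\nu_k+1)$.

Ties are broken by any measurable rule that does not use future samples. Let $\mathcal F_k$ be the history through iteration $k$, and let $m_k$ be the number of acceptances so far. The three step-size rules are:

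- **(S1)** $\nu_k$ is the index of the latest accepted iteration, or $0$ if there is none.
- **(S2)** $\nu_k=m_k$.
- **(S3)** $\nu_k=k$.

They agree until the first rejection. Rule (S2) is the reading in which, as in the rate analysis of [12], only incumbents are numbered. Under each rule, $\alpha_k$ is nonincreasing and

$$\frac{\tau}{k+1}\le\alpha_k\le\frac{\tau}{m_k+1}.\tag{4}$$

### 3.2 Basic properties

Fix an optimal solution $x^*$. Let $F_k=q+\bar h_{k,\mathcal V}$ be the SAA function and $G_k=q+\bar h_{k,V_k}$ its restriction to the known pieces. Write

$$d_k=\|\hat x^k-x^*\|,\quad e_k=\|x^k-x^*\|,\quad s_k=\|x^k-\hat x^{k-1}\|,\quad \delta_k=f_{k-1}(\hat x^{k-1})-f_{k-1}(x^k).$$

The incumbent $\hat x^k$ is a cut point of both iterations $k$ and $k+1$.

**Lemma 1.** *For $k\ge1$, the following hold.*

*(a) At iteration $k$, a cut created at iteration $j\geq1$ is at most $\frac jk\bar h_{j,V_j}$ on $\mathbb R^n$. On $X$, cuts are bounded in absolute value by $H$, the functions $f_k,F_k,G_k$ are $M$-Lipschitz, and $f_k\le F_k$. At both cut points, $f_k\ge G_k$.*

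*(b) $s_k^2/\alpha_{k-1}\le\delta_k$ and $s_k\le M\alpha_{k-1}$.*

*(c) If $e_k>0$ and $f_{k-1}(x^k)-f_{k-1}(x^*)\ge\lambda e_k$, then $e_k\le d_{k-1}-\lambda\alpha_{k-1}$.*

*Proof.* The cut in (a) has the form $\frac1k\sum_{i\le j}g(\pi_i;\cdot,\omega^i)$. Together with (A4) and step 4, this proves (a). Optimality in step 1 gives

$$\alpha_{k-1}[f_{k-1}(x^k)-f_{k-1}(x)]\le\langle\hat x^{k-1}-x^k,x^k-x\rangle\qquad(x\in X).\tag{5}$$

Taking $x=\hat x^{k-1}$ and using $\delta_k\le Ms_k$ proves (b). For $x=x^*$, the right side is at most $d_{k-1}e_k-e_k^2$, which proves (c). □

## 4 Convergence Rate of SD

The main theorem uses two assumptions, labelled as in [12].

- **(B3′)** $f$ is differentiable at $x^*$.
- **(B4)** For some $\rho\in(0,M]$, we have $f(x)\ge f(x^*)+\rho\|x-x^*\|$ on $X$.

Assumption (B3) of [12] makes almost every value function (2) differentiable throughout a fixed neighborhood of $x^*$ in $X$. It implies (B3′), because $h_{\mathcal V}(\cdot,\omega)$ is an $L$-Lipschitz convex minorant of that function and touches it at $x^*$. In SQLP, (B3′) also holds whenever $\xi$ has a density conditional on the technology matrix, since ties between extreme points then have probability zero.

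Under (B4), put

$$\sigma=\frac\rho2,\qquad \tau_0=\frac{12288\,HM^2}{(1-r)^2\rho^4}.$$

Call the step size *admissible* if it follows (S2) with any $\tau>0$, or (S1) or (S3) with $\tau\ge\tau_0$.

The proof has three parts. We first show that undiscovered pieces spoil few iterations. We then bound runs of rejections, which forces SD into a neighborhood of $x^*$. In that neighborhood the model is nearly linear and every candidate is accepted. Pathwise statements are understood to hold almost surely.

### 4.1 Sampling error and undiscovered pieces

Let $\Delta_k$ be the smallest number such that, for every nonempty $V$, the function $\bar h_{k,V}-\bar h_V$ is $\Delta_k$-Lipschitz and bounded in absolute value by $\Delta_k$ on $X_1$. The next lemma is a standard consequence of Vapnik–Chervonenkis (VC) theory. See [14, 17] for related uniform laws.

**Lemma 2.** *For all $k\geq1$ and $t>0$, $\mathbf P(\Delta_k>t)\le Ce^{-\beta kt^2}$.*

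*Proof.* See Appendix A. □

Call $V$ *complete* if $h_V(x^*,\omega)=h(x^*,\omega)$ almost surely. For $k\ge2$, define

$$p_k=\mathbf P\big(h(x^k,\omega^k)>h_{V_{k-1}}(x^k,\omega^k)\mid\mathcal F_{k-1}\big).$$

**Lemma 3.** *(a) $\mathbf E\exp(\frac12\sum_kp_k)\le e^{|\mathcal V|}$.*

*(b) There are constants $\bar p,\bar e,C_0>0$ such that $p_k\le\bar p$ implies*
$$F_k(x^k)-G_k(x^k)\le C_0(p_k+\Delta_k)e_k.$$
*If also $e_k<\bar e$, then $V_{k-1}$ is complete.*

*Proof.* (a) Let $I_k$ be the indicator of $V_k\ne V_{k-1}$. The event defining $p_k$ forces $I_k=1$, so
$$\mathbf E[e^{-I_k}\mid\mathcal F_{k-1}]\le1-(1-e^{-1})p_k\le e^{-p_k/2}.$$
Thus $\exp\sum_{j=2}^k(p_j/2-I_j)$ is a supermartingale. Since $\sum_jI_j\le|\mathcal V|$, monotone convergence proves (a).

(b) Put $V=V_{k-1}$, $u=\bar h-\bar h_V$ and $u_k=\bar h_{k,\mathcal V}-\bar h_{k,V}$. Then $F_k-G_k\le u_k$.

Suppose $V$ is complete. Then $0\le h-h_V\le2L\|x-x^*\|$ almost surely, so $u(x^k)\le2Lp_ke_k$. The function $u_k-u$ vanishes at $x^*$ and is $2\Delta_k$-Lipschitz. Hence $u_k(x^k)\le(2Lp_k+2\Delta_k)e_k$.

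For the other case, let $a>0$ be a lower bound for $\bar h(x^*)-\bar h_W(x^*)$ over the finitely many incomplete sets $W$. Set $\bar p=a/(4H)$ and $\bar e=a/(4L)$. If $V$ is incomplete, then $u(x^*)\ge a$, while $u(x^k)\le2Hp_k\le a/2$. Since $u$ is $2L$-Lipschitz, $e_k\ge\bar e$. Therefore $u_k(x^k)\le(2Hp_k+2\Delta_k)e_k/\bar e$. □

Assume (B4) from here through Theorem 10. Fix $\epsilon\in(0,\bar p]$ with $(1+2C_0)\epsilon\le\sigma$. Call iteration $k\geq2$ *regular* if

$$\Delta_k\le\epsilon,\qquad p_k\le\epsilon,\qquad V_k=V_{k-1}.$$

Let $K$ be the least integer $K\ge2$ such that $\Delta_k\le\epsilon$ for all $k\ge K$ and at most $K$ iterations after the $K$th are irregular. At most $|\mathcal V|+\epsilon^{-1}\sum_kp_k$ iterations violate one of the last two conditions. Lemmas 2 and 3 therefore give

$$\mathbf P(K>k)\le Ce^{-\beta k}.\tag{6}$$

At a regular iteration, $F_k(x^k)-F_k(x^*)\ge(\rho-\epsilon)e_k$. By Lemmas 1(a) and 3(b),

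$$f_k(x^k)\ge F_k(x^*)+\sigma e_k\ge f_k(x^*)+\sigma e_k.\tag{7}$$

### 4.2 Reaching a neighborhood of the solution

**Lemma 4.** *Let $C_1=9M^2/\sigma$. If iteration $k-1$ is regular and $d_{k-1}\ge C_1\alpha_{k-2}$, then $e_k\le d_{k-1}-\sigma\alpha_{k-1}/2$.*

*Proof.* We have $\|x^k-x^{k-1}\|\le s_k+s_{k-1}\le2M\alpha_{k-2}$. Inequality (7) at iteration $k-1$ then gives
$$f_{k-1}(x^k)-f_{k-1}(x^*)\ge\sigma e_k-4M^2\alpha_{k-2}.$$
Also $e_k\ge d_{k-1}-s_k\ge8M^2\alpha_{k-2}/\sigma$, so the right side is at least $\sigma e_k/2$. Apply Lemma 1(c). □

The next lemma adapts the null-step estimate for proximal bundle methods [8] to cuts that are inexact and repeatedly rescaled. For $0<u\le\sigma$, put

$$\kappa(u)=\frac{(1-r)^2u^4}{128M^2},\qquad J(u)=\left\lfloor\frac{2M^2}{\kappa(u)}\right\rfloor+1.$$

With this notation, $\tau_0=6H/\kappa(\sigma)$.

**Lemma 5.** *Let $k\ge J(u)$. Suppose each iteration $j=k+1,\dots,k+J(u)$ is regular and satisfies*
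$$s_j+e_j\ge u\alpha_{j-1},\qquad j\alpha_{j-1}\ge6H/\kappa(u).$$
*Then at least one of them is accepted.*

*Proof.* See Appendix A. □

**Proposition 6.** *Suppose (B4) holds and the step size is admissible. For every $\varrho>0$ there is a constant $C$ such that, for each integer $k_0\ge K$, some regular $k\in(k_0,Ck_0]$ satisfies $s_k+e_k\le\varrho$.*

*Proof.* Suppose $s_k+e_k>\varrho$ for all regular $k\in(k_0,k_*]$. We show that $k_*\le Ck_0$.

*The step size becomes small.* Put $\bar\alpha=\varrho/(C_1+2M)$ and $u=\min\{\sigma,\varrho/\tau\}$. While the step size exceeds $\bar\alpha$, there have been fewer than $\tau/\bar\alpha$ acceptances, by (4). In this phase, both inequalities of Lemma 5 hold at the regular iterations in $(k_0,k_*]$ whose index exceeds a constant. Each block of $J(u)$ iterations beyond that constant thus contains an irregular or an accepted iteration. There are at most $K+\tau/\bar\alpha$ of these. Hence, for a suitable constant multiple $k_1$ of $k_0$, either $k_*\le k_1$ and we are done, or $\alpha_{k_1}\le\bar\alpha$.

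*The later accepted steps have bounded sum.* Let $\mathcal A$ consist of the accepted $k\in(k_1+1,k_*]$ with $m_k>k_0$. These are consecutive acceptances, and each has $\alpha_{k-1}\le\tau/k_0$. For all but at most $2K$ of them, both $k-1$ and $k$ are regular. In that case
$$d_{k-1}\ge e_k-s_k>\varrho-2M\bar\alpha=C_1\bar\alpha,$$
and Lemma 4 gives $d_k\le d_{k-1}-\sigma\alpha_{k-1}/2$. The others increase the distance by at most $M\alpha_{k-1}$. Summing and using $K\le k_0$ yields

$$\frac\sigma2\sum_{k\in\mathcal A}\alpha_{k-1}\le\operatorname{diam}X+3M\tau.\tag{8}$$

*Acceptances are frequent.* Under (S2), the sum in (8) contains $\tau/m$ for each integer $m\in(k_1+1,m_{k_*}]$. Hence $m_{k_*}\le Ck_0$. It follows that $k\alpha_{k-1}\ge\tau_0$ on $(k_2,k_*]$, where $k_2>\max\{k_1,J(\sigma)\}$ is another constant multiple of $k_0$. Under (S1) and (S3), the same inequality follows from (4).

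Split $(k_2,k_*]$ into blocks of length $J=J(\sigma)$. Since $\varrho\ge\sigma\bar\alpha$, Lemma 5 shows that each full block contains an irregular or an accepted iteration. So all but $K+k_0\le2k_0$ full blocks meet $\mathcal A$. By (4),
$$\sum_{k\in\mathcal A}\alpha_{k-1}\ge\sum_{i=2k_0+1}^{\lfloor(k_*-k_2)/J\rfloor}\frac{\tau}{k_2+iJ}.$$
Comparing this harmonic sum with (8) gives $k_*\le Ck_0$. □

### 4.3 The exponential rate

Assume (B3′), and put $g^*=\nabla f(x^*)$ and $\zeta=(1-r)\rho^2/(12M)$. Then $\|g^*\|\le M$. Taking directional derivatives in (B4) gives

$$\langle g^*,x-x^*\rangle\ge\rho\|x-x^*\|\qquad(x\in X).\tag{9}$$

**Lemma 7.** *If $\epsilon$ is small enough, there are constants $\varrho_0>0$ and $C_2\ge1$ with the following property. Let $B=X\cap B(x^*,\varrho_0)$. Suppose that $k\ge C_2K$, that $V_k$ is complete, and that $y\in B$ is a cut point of iteration $k$. Then*

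$$|f_k(x)-f_k(y)-\langle g^*,x-y\rangle|\le\zeta\|x-y\|\qquad(x\in B).\tag{10}$$

*If in addition $\bar h(x^*)>0$, then (10) holds for every pair of points of $B$.*

*Proof.* Let $\ell(x)=f(x^*)+\langle g^*,x-x^*\rangle$. Choose $t\in(0,1/2]$ so that $f\le\ell+\zeta t/4$ on $B(x^*,2t)$. If $\bar h(x^*)>0$, also require $\bar h\ge0$ on this ball. Take $\epsilon\le\zeta t/4$ and $\varrho_0=\zeta t/(16M)$.

Suppose a finite convex function $\psi$ satisfies

$$\psi\le f+\zeta t/4\ \text{ on }B(x^*,2t),\qquad \psi\ge\ell-\zeta t/2\ \text{ on }B.\tag{11}$$

For $z\in B$, $g\in\partial\psi(z)$ and a unit vector $v$,
$$t\langle g-g^*,v\rangle\le(\psi-\ell)(z+tv)-(\psi-\ell)(z)\le\zeta t.$$
Thus $\|g-g^*\|\le\zeta$, and $\psi$ satisfies (10) for every pair in $B$.

The function $G_k$ satisfies (11). Indeed, $G_k\le F_k\le f+\epsilon$ on $X_1$. Completeness gives $G_k(x^*)\ge f(x^*)-\epsilon$, so $G_k\ge f(x^*)-\epsilon-M\varrho_0\geq\ell-\zeta t/2$ on $B$.

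*Case $\bar h(x^*)>0$.* We verify (11) for $f_k$. On $B(x^*,2t)$, a cut created at iteration $j\ge K$ is at most $\frac jk(\bar h+\epsilon)\le\bar h+\epsilon$. An earlier cut is at most $K(H+L)/k$, which is at most $\zeta t/4$ for large $C_2$. This gives the upper bound. On $B$,
$$f_k\ge G_k(y)-2M\varrho_0\ge\ell-\epsilon-4M\varrho_0\ge\ell-\zeta t/2.$$

*Case $\bar h(x^*)=0$.* Now $h(x^*,\omega)=0$ almost surely, so $x^*$ minimizes $h(\cdot,\omega)$ on $X$. For each coordinate vector $v$, the sum of directional derivatives $h'(x^*,\omega;v)+h'(x^*,\omega;-v)$ is nonnegative and has mean zero by (B3′). Hence $h(\cdot,\omega)$ is almost surely differentiable at $x^*$.

Its convex minorant $h_{V_k}(\cdot,\omega)$ touches it at $x^*$ and so has the same gradient there. Therefore
$$h_{V_k}(x,\omega)\ge\langle\nabla h(x^*,\omega),x-x^*\rangle\ge0\qquad(x\in X).$$
By Lemma 1(a), $f_k\le G_k$ on $X$. The new cut at $y$ supplies $g\in\partial G_k(y)$ with
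$$G_k(y)+\langle g,x-y\rangle\le f_k(x)\le G_k(x)\qquad(x\in X).$$
In particular $f_k(y)=G_k(y)$, and (10) follows from the bounds for $G_k$. □

**Theorem 8 (Exponential convergence of SD).** *Suppose (A1′), (A2)–(A4), (B3′) and (B4) hold for the SQLP or SQQP. Use (S2) with any $\tau>0$, or (S1) or (S3) with $\tau\ge\tau_0$. Then there are $C,\beta>0$ such that, for all $k\ge1$:*

*(a) $\displaystyle\mathbf E\sup_{j\ge k}\|\hat x^j-x^*\|\le Ce^{-\beta k}$.*

*(b) If $\mathbf E[h(x^*,\omega)]>0$, then $\mathbf P(\hat x^j=x^*\text{ for all }j\ge k)\ge1-Ce^{-\beta k}$.*

*Proof.* Take $\epsilon$ as in Lemma 7. Put $\theta=\rho/(2M)$ and $\varrho=\min\{\bar e/2,\theta\varrho_0\}$. Proposition 6 gives a regular $k_1\in(C_2K,CK]$ with $s_{k_1}+e_{k_1}\le\varrho$. Then $d_{k_1}\le\varrho$. By Lemma 3(b), $V_k$ is complete for all $k\ge k_1$.

Let $k>k_1$, and suppose inductively that $d_{k-1}\le\varrho$. Write $y=\hat x^{k-1}$, $d=d_{k-1}$, $e=e_k$, $s=s_k$ and $\alpha=\alpha_{k-1}$. Inequality (10) holds at $y$ for both $f_{k-1}$ and $f_k$.

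First, $x^k\in B$. Otherwise some $x$ on the segment $[y,x^k]$ has $\|x-x^*\|=\varrho_0$. Convexity gives $f_{k-1}(x)\le f_{k-1}(y)$, whereas (9) and (10) give
$$f_{k-1}(x)-f_{k-1}(y)\ge\rho\varrho_0-Md-2\zeta\varrho_0>0.$$

Suppose $e>\theta d$. Then $s+d\le e+2d\le5Me/\rho$. Applying (10) at $x^k$ and at $x^*$ gives
$$f_{k-1}(x^k)-f_{k-1}(x^*)\ge\rho e-\zeta(s+d)\ge\sigma e.$$
By Lemma 1, $e\le d-\sigma\alpha$. Thus $s\ge\sigma\alpha$ and $\delta_k\ge\sigma s$.

Suppose instead that $e\le\theta d$. Then $e\le d/2$ and $s\le3d/2$, and
$$\delta_k\ge\rho d-Me-\zeta s\ge(\rho/3-\zeta)s\ge\rho s/4.$$

In both cases $2\zeta s\le(1-r)\delta_k$. Using (10) for both models, we obtain
$$f_k(x^k)-f_k(y)\le-\delta_k+2\zeta s\le-r\delta_k.$$
The candidate is therefore accepted. With (4), this completes the induction and gives

$$d_k\le\max\{d_{k-1}-\sigma\tau/k,\ d_{k-1}/2\}\qquad(k>k_1).\tag{12}$$

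While $d_{k-1}>2\sigma\tau/k$, the distance falls by at least $\sigma\tau/k$. Hence the first $k_2>k_1$ with $d_{k_2-1}\le2\sigma\tau/k_2$ satisfies $k_2\le Ck_1$. From then on, (12) gives inductively
$$d_k\le d_{k-1}/2\le2\sigma\tau/(k+1).$$
The expectation in (a) is thus at most $\operatorname{diam}(X)\,\mathbf P(k_2>k/2)+\varrho2^{-k/2}$. Since $k_2\le CK$, (6) proves (a).

If $\bar h(x^*)>0$, (10) applies directly to the pair $(x^k,x^*)$. It gives $f_{k-1}(x^k)-f_{k-1}(x^*)\ge\sigma e$ for every value of $e$. By Lemma 1(c), $d_k\le[d_{k-1}-\sigma\tau/k]_+$ for $k>k_1$. Hence $d_k=0$ once $k+1\ge(k_1+1)e^{\varrho/(\sigma\tau)}$, and (6) proves (b). □

Here $k$ counts every sample, including those drawn at rejected iterations. Because of the supremum, (a) also covers the sequence of accepted incumbents studied in [12]. Part (b) gives SD the same type of guarantee that SAA has, with one second-stage solve over the full dual set per sample.

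### 4.4 Rates under weaker conditions at the solution

We first remove differentiability.

**Lemma 9.** *Let $A,b>0$, let $K'\ge1$ be an integer, and let $0\le a_m\le A$. Suppose $a_m\le a_{m-1}+A/m$ for all $m>K'$. Suppose also that, for all but at most $K'$ of these indices,*
$$a_{m-1}\ge A/m\quad\Longrightarrow\quad a_m\le a_{m-1}-b/m.$$
*Then $\sup_m ma_m\le CK'$, where $C$ depends only on $A$ and $b$.*

*Proof.* See Appendix A. □

Let $\bar x^m$ be the incumbent after $m$ acceptances. If there are only finitely many acceptances, repeat the last incumbent. For an admissible step size, that point is $x^*$ by Proposition 6.

**Theorem 10 (Sharpness alone).** *Suppose (A1′), (A2)–(A4) and (B4) hold. Consider either of the following cases:*

*(a) rule (S2) with $\tau>0$, and $Z=\sup_m m\|\bar x^m-x^*\|$;*

*(b) rule (S3) with $\tau\ge\tau_0$, and $Z=\sup_k k\|\hat x^k-x^*\|$.*

*Then $\mathbf P(Z>t)\le Ce^{-\beta t}$ for all $t>0$. In particular, the expected distance is $O(1/m)$ in (a) and $O(1/k)$ in (b).*

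*Proof.* By (6), it suffices to show $Z\le CK$. We verify Lemma 9 with $K'=2K$ and a large constant $A$.

(a) Put $a_m=\|\bar x^m-x^*\|$. If acceptance number $m>2K$ occurs at iteration $k$, then $k\ge m$, $\alpha_{k-1}=\tau/m$ and $\alpha_{k-2}\le2\tau/m$. Lemma 1(b) gives the first hypothesis. Lemma 4 gives the second, with $b=\sigma\tau/2$, unless iteration $k-1$ is irregular.

(b) Put $J=J(\sigma)$ and $a_m=d_{mJ}$. For $m>2K$ and $k\in((m-1)J,mJ]$,
$$\frac{\tau}{mJ}\le\alpha_{k-1}\le\alpha_{k-2}\le\frac{2\tau}{mJ}.$$
The incumbent therefore moves at most $2M\tau/m$ within this block. If $a_{m-1}\ge2(M+C_1)\tau/m$, then $s_k+e_k\ge d_{k-1}\ge C_1\alpha_{k-2}$ throughout the block.

For all but $2K$ values of $m$, iterations $(m-1)J,\dots,mJ$ are regular. Lemma 5 then supplies an acceptance. By Lemma 4, every acceptance in the block reduces the distance by at least $\sigma\tau/(2mJ)$. Lemma 9 applies, and the bound on movement within a block extends its conclusion to all $k$. □

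Next we remove sharpness and assume the kind of smoothness used for SA.

- **(B6)** For some $\lambda\in(0,1]$, $\nabla f$ exists and is Lipschitz on $X_\lambda$, and $h\ge0$ on $X_\lambda\times\Omega$.

**Theorem 11 (No sharpness).** *Suppose (A1′), (A2)–(A4) and (B6) hold. Under (S3) with $\Lambda=\tau\theta_{\min}(Q)>1/2$, we have $\mathbf E\|\hat x^k-x^*\|^2\le C/k$ for all $k\ge1$.*

*Proof.* By (B6), $f_k\le F_k$ on $X_\lambda$. Put $\gamma_k=F_k(x^k)-G_k(x^k)+4M^2\tau/k$. If $x\in X$ and $\|x-x^k\|\le2M\tau/k$, then $f_k(x)\ge F_k(x)-\gamma_k$. For $g\in\partial f_k(x)$, a unit vector $v$ and $0<t\le\lambda$, it follows that
$$t\langle g,v\rangle\le F_k(x+tv)-F_k(x)+\gamma_k\le t\langle\nabla f(x),v\rangle+t\Delta_k+Ct^2+\gamma_k.$$
Since $\gamma_k$ is uniformly bounded, we may take $t$ proportional to $\sqrt{\gamma_k}$. This gives
$$\|g-\nabla f(x)\|\le b_k\triangleq\Delta_k+C\sqrt{\gamma_k}.$$

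Consequently $f_j-f$ is $b_j$-Lipschitz on $[\hat x^{k-1},x^k]$ for $j=k-1,k$. A rejection then implies $(1-r)\delta_k\le(b_{k-1}+b_k)s_k$. By Lemma 1(b), whether or not the candidate is accepted,
$$\|\hat x^k-x^k\|\le C(b_{k-1}+b_k)/k.$$

Optimality in step 1 gives $g\in\partial f_{k-1}(x^k)$ with $\frac\tau k\langle g,x^k-x^*\rangle\le d_{k-1}e_k-e_k^2$. Strong convexity gives $\langle\nabla f(x^k),x^k-x^*\rangle\ge\theta_{\min}(Q)e_k^2$. Hence $(1+\Lambda/k)e_k\le d_{k-1}+\tau b_{k-1}/k$, and

$$d_k\le(1+\Lambda/k)^{-1}d_{k-1}+C(b_{k-1}+b_k)/k.\tag{13}$$

Lemma 3(b) gives $\gamma_k\le C(p_k+\Delta_ke_k+1/k)$, where for $p_k>\bar p$ we use the boundedness of $\gamma_k$. So for any $\eta>0$,
$$b_k\le\eta e_k+C_\eta(\Delta_k+\sqrt{p_k}+k^{-1/2}).$$
Moreover, $e_{k-1}$ and $e_k$ are at most $d_{k-1}+C/k$.

Fix $\Lambda'\in(1/2,\Lambda)$ and take $\eta$ small. Put $u_k=(\mathbf Ed_k^2)^{1/2}$ and $v_k=(\mathbf E[p_{k-1}+p_k])^{1/2}$. Lemma 3(a) gives $\sum_kv_k^2<\infty$, and Lemma 2 gives $\mathbf E\Delta_k^2\le C/k$. Taking $L^2$ norms in (13), we find for all large $k$ that
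$$u_k\le(1-\Lambda'/k)u_{k-1}+C(k^{-1/2}+v_k)/k.$$
Iterating and applying the Cauchy–Schwarz inequality gives
$$u_k\le Ck^{-\Lambda'}\Big(1+\sum_{j=3}^kj^{\Lambda'-1}(j^{-1/2}+v_j)\Big)\le Ck^{-1/2}.\qquad\square$$

## 5 Limits of the Convergence Rates

No method that sees the distribution only through $k$ samples can improve on the exponential order in Theorem 8. Take $X=[0,1]$, $q=x^2/8$ and $h=2+\omega x$, where $\omega=\pm1$ and $\mathbf P(\omega=1)$ is either $3/4$ or $1/4$. Both instances satisfy the assumptions, and their solutions are $0$ and $1$. The sample $(1,\dots,1)$ has probability at least $4^{-k}$ in each. The two expected errors of any method therefore sum to at least $4^{-k}$.

The remaining examples exploit the rescaling of old cuts. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and put $\phi(u)=\max_i\langle a_i,u\rangle$. Then $\|u\|/2\le\phi(u)\le\|u\|$. Take
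$$q(x)=\tfrac12\|x\|^2,\qquad h(x,\omega)=\omega(1+\phi(u)),$$
in one of two settings.

- **Instance I:** $x=u\in[-1,1]^2$, $\omega$ is uniform on $[1,2]$, and $\hat x^0\ne0$.
- **Instance II:** $x=(u,w)\in[-1,1]^3$, $\omega=1$, and $\hat x^0=(0,0,1/2)$.

Both have $x^*=0$. Both are SQLPs, because for affine functions $\ell_i$,
$$\max\{0,\ell_1,\dots,\ell_m\}=\min\{y_0:\ y_0-y_i=\ell_i,\ y\ge0\}.$$

The optimal pieces do not depend on $\omega$, and they are the same at $\hat x^0$ and at $x^1=\hat x^0/(1+\tau)$. Thus $f_k=F_k$ at both cut points. With $\bar\omega_k$ denoting the sample mean, the new cuts have the form $\bar\omega_k(1+\langle a_i,u\rangle)$. Every older cut is at most $\bar\omega_k(1+\phi)-1/k$.

We claim that, under each rule and for $k\ge1$,

$$\|\hat u^k\|\le\tfrac14\quad\Longrightarrow\quad\delta_{k+1}\ge\frac{c_\tau}{k+1},\qquad c_\tau=\frac{\tau}{32(1+\tau)}.\tag{14}$$

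Choose $a_l$ used by neither new cut, and move $\hat u^k$ by $ta_l$, where $t=8c_\tau/(k+1)\le1/(3k)$. Both new cuts decrease by at least $t/2$. At the new point, the old cuts are at most $\bar\omega_k(1+\phi(\hat u^k))+2t-1/k$. So the maximum of the cuts decreases by at least $t/2$, while $q$ increases by at most $t/4+t^2/2$. Comparing this point with the minimizer in step 1 and using (4) gives
$$\delta_{k+1}\ge\frac t4-\frac{t^2}2\Big(1+\frac1{\alpha_k}\Big)\ge\frac t8,$$
which proves (14).

**Proposition 12.** *Instance I satisfies (B4). Under each rule and for all $\tau$ and $r$, almost surely $\limsup_kkd_k>0$ and $\sum_kd_k=\infty$.*

Thus (B3′) cannot be dropped from Theorem 8, and the rate in Theorem 10(b) cannot be replaced by $O(k^{-1-\eta})$ for any $\eta>0$.

*Proof.* Sharpness follows from $\phi(u)\ge\|u\|/2$. Only new cuts are active at $0$. So $x^{k+1}=0$ requires $\langle a_l,\hat x^k\rangle=-\alpha_k\bar\omega_k/2$ for some $l$. Given $\mathcal F_{k-1}$, the pair $(\hat x^k,\alpha_k)$ has at most two possible values, while $\bar\omega_k$ has a density. Hence, almost surely, no incumbent equals $0$.

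If there are finitely many acceptances, both claims follow. At an accepted iteration $k\ge2$ with $d_{k-1}\le1/4$, (14) gives
$$3d_{k-1}\ge F_k(\hat x^{k-1})-F_k(0)\ge r\delta_k\ge rc_\tau/k.$$
This proves the first claim.

Finally, $\Psi_k=F_k(\hat x^k)-F_k(0)$ lies between $d_k/2$ and $3d_k$. The acceptance test and $\bar\omega_k/\bar\omega_{k-1}\le1+1/k$ imply $\Psi_k\le(1+1/k)\Psi_{k-1}$. Thus $\Psi_j\ge\Psi_k/2$ for $k/2\le j\le k$, and the first claim implies the second. □

**Proposition 13.** *Fix any $\tau>0$ and $r\in(0,1)$, and use (S1) or (S3).*

*(a) On Instance II, the incumbents stay bounded away from $x^*$.*

*(b) The same happens on a deterministic SQLP, depending on $\tau$ and $r$, that has $Q=I$ and satisfies all assumptions (A1)–(A4) and (B1)–(B5) of [12].*

*Proof.* (a) The gap $f(\hat x^k)-f(0)$ starts at $1/8$ and never increases, so $\|\hat u^k\|\le1/4$. By (14), each accepted iteration $k\ge2$ reduces the gap by at least $rc_\tau/k$. Under either rule, it follows that
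$$\sum_{k\text{ accepted}}\alpha_{k-1}\le S\triangleq\tau\Big(2+\frac1{8rc_\tau}\Big).$$
Step 1 separates in $w$ and gives $w^k=\hat w^{k-1}/(1+\alpha_{k-1})$. Hence all incumbents and candidates satisfy $w\ge3\chi$, where $\chi=e^{-S}/(6(1+\tau))$. This holds however ties are broken.

(b) Add to Instance II the three constraints $w\ge\chi(1+\langle a_i,u\rangle/2)$, and replace $h$ by
$$1+\max\{\phi(u),\ \chi(2\chi-w)/2\}.$$
Where $w\ge3\chi$, the new constraints are slack and the new piece is not optimal. By induction, every run on this instance is also a run on Instance II, so it stays in $\{w\ge3\chi\}$.

Near $x^*=(0,0,\chi)$, the new $h$ is affine, and $\nabla f(x^*)=(0,0,\chi/2)$. Feasible points satisfy $w-\chi\ge\chi\|u\|/4$, so $x^*$ is a sharp minimum. The active normals $(\chi a_i/2,-1)$ are linearly independent, and each has multiplier $\chi/6>0$. Finally, $h$ is Lipschitz. This verifies (B1)–(B5), and (A1)–(A4) are immediate. □

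In (b), $\tau\theta_{\min}(Q)=\tau$ is arbitrary. Therefore Proposition 3 and Theorem 12 of [12] need an additional hypothesis if the step size is updated as printed there. Theorem 8 offers two remedies: take $\tau\ge\tau_0$, or use (S2).

## 6 Conclusion and Further Directions

At a sharp minimum where the expected cost is differentiable, SD with an admissible step size converges exponentially in the number of samples. It needs no strong convexity, constraint qualification or strict complementarity. Without differentiability, the rescaling of old cuts can limit SD to the rate $1/k$.

Our constants depend on the instance, including the number of dual pieces, and we have not optimized $\tau_0$. It remains open here whether Theorems 10(b) and 11 extend, in terms of the sample size, to rules (S1) and (S2).

## A Proofs of Lemmas

**Proof of Lemma 2.** We use two published facts.

- The fibers of a semialgebraic set form a class of finite VC dimension [18, Chapter 5].
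- For a countable, uniformly bounded class of measurable functions whose subgraphs have finite VC dimension, the expected supremum of the absolute difference between sample mean and expectation is at most $C/\sqrt k$ [19, Theorems 2.6.7 and 2.14.1].

By (3) and the Tarski–Seidenberg theorem, $h_V$ is semialgebraic in $(x,\omega)$. Consider the functions
$$h_V(x,\cdot),\qquad\frac{h_V(x,\cdot)-h_V(z,\cdot)}{\|x-z\|}\qquad(x\ne z\text{ in }X_1).$$
They are bounded by $H+L$ on $\Omega$ and belong to finitely many semialgebraic families. Their largest sampling error is $\Delta_k$. By continuity, we may restrict $x$ and $z$ to a countable dense set. Hence $\mathbf E\Delta_k\le C/\sqrt k$.

Changing one sample changes $\Delta_k$ by at most $2(H+L)/k$. The bounded differences inequality gives
$$\mathbf P(\Delta_k>\mathbf E\Delta_k+t)\le\exp\Big(-\frac{kt^2}{2(H+L)^2}\Big),$$
and the lemma follows after adjusting the constants. □

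**Proof of Lemma 5.** Suppose all these iterations are rejected, and let $y$ be their common incumbent. Define
$$\eta_j=\min_{x\in X}\Big\{f_j(x)+\frac{\|x-y\|^2}{2\alpha_j}\Big\},\qquad W_j=f_j(y)-\eta_j.$$
Lipschitz continuity gives $0\le W_j\le M^2\alpha_j/2$. Fix $j$ in the block, write $z=x^j$ and $\alpha=\alpha_{j-1}$, and put
$$\gamma=f_j(z)-f_{j-1}(z)+H/j,\qquad\gamma'=f_{j-1}(y)-f_j(y)+2H/j.$$

*The change in $\eta_j$.* Let $a$ be the convex combination of the cuts of $f_{j-1}$ given by the multipliers. Then $q(z)+a(z)=f_{j-1}(z)$, and the optimality conditions give
$$q(x)+a(x)+\frac{\|x-y\|^2}{2\alpha}\ge\eta_{j-1}+\frac{\|x-z\|^2}{2\alpha}\qquad(x\in X).$$
The cuts with positive multiplier are retained, so $f_j\ge q+a-H/j$ on $X$. In particular, $\gamma\ge0$. Combine this minorant with a cut of $f_j$ active at $z$, using weights $1-t$ and $t\in[0,1]$. This gives
$$f_j(x)\ge q(x)+a(x)-H/j+t(\gamma-2M\|x-z\|).$$
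Since $\alpha_j\le\alpha$, minimizing over $\|x-z\|$ yields
$$\eta_j\ge\eta_{j-1}-H/j+t\gamma-2t^2M^2\alpha.$$

*The change in $W_j$.* Rescaling raises a cut by at most $H/j$ on $X$. Since $V_j=V_{j-1}$, we also have
$$G_j(y)\le G_{j-1}(y)+2H/j\le f_{j-1}(y)+2H/j,$$
which bounds the new cuts at $y$. Hence $\gamma'\ge0$, and

$$W_j\le W_{j-1}+3H/j-t(\gamma+\gamma')+2t^2M^2\alpha.\tag{15}$$

*A lower bound on $\gamma+\gamma'$.* We claim that $\gamma+\gamma'\ge(1-r)\alpha u^2/4$. Rejection gives
$$\gamma+\gamma'\ge(1-r)\delta_j\ge(1-r)s_j^2/\alpha.$$
This proves the claim if $s_j\ge\alpha u/2$. Otherwise $e_j\ge\alpha u/2$. By (7) and $F_j(x^*)\ge F_{j-1}(x^*)-H/j$,
$$f_{j-1}(z)-f_{j-1}(x^*)\ge\sigma e_j-\gamma.$$
By (5), the left side is at most $s_je_j/\alpha\le\sigma e_j/2$. Thus $\gamma\ge\sigma e_j/2\ge\alpha u^2/4$, as required.

Now take $t=(1-r)u^2/(16M^2)$ in (15). Under each rule, $\alpha\ge\alpha_k/2$, because the block has no acceptances and $j\le2k$. Therefore
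$$W_j\le W_{j-1}+3H/j-\kappa(u)\alpha\le W_{j-1}-\kappa(u)\alpha_k/4.$$
Over $J(u)$ iterations, the total decrease exceeds $M^2\alpha_k/2\ge W_k$. This contradicts $W_j\ge0$. □

**Proof of Lemma 9.** The bound is clear for $m\le K'$. Fix $m>K'$. Let $i$ be the largest index in $(K',m]$ with $a_{i-1}<A/i$, or let $i=K'$ if there is none. In both cases $a_i\le2AK'/i$. Summing from $i+1$ to $m$ and allowing for the exceptional indices gives
$$0\le a_m\le\frac{(3A+b)K'}{i}-b\log\frac{m+1}{i+1}.$$
Since $i\ge K'$, it follows that $m+1\le(i+1)e^{(3A+b)/b}$. Hence $ma_m\le2(3A+b)e^{(3A+b)/b}K'$. □
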